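# Causal Consistency under All Interventions: Macro-Variables Are Lopsided or Nearly Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

A macro-level causal model is an *exact transformation* of a micro-level model if the two agree on a chosen set of interventions. We ask which ways of aggregating binary micro-variables can be exact when no intervention is left out. The micro-level model may be cyclic and confounded, and the macro-level model is only assumed to have full support. We prove that each macro-variable is binary, and that it is either a *lopsided* function in the sense of Lawrence, or takes each value with probability between $1/3$ and $2/3$ under every intervention that does not target it. The constants are sharp and do not depend on the number of variables. We then characterise the aggregation rules that (a) can realise every macro-level model; (b) can give a biased macro-variable without feedback; (c) are compatible with independent noise. Case (a) turns out to be a question about sample compression. Case (b) shows that some acyclic macro-level descriptions can only arise from cyclic micro-level models.

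## 1 INTRODUCTION

Many quantities that we treat as causes summarise a large number of small parts. A committee accepts a motion, a population of neurons fires, a network stays connected. An experimenter can often manipulate the parts individually, and such a manipulation need not settle the value of the summary. A causal model of the summary must then either account for this manipulation or exclude it.

Rubenstein et al. [1] formalise agreement between two Structural Equation Models (SEMs) through *exact transformations*. A map $\tau$ translates states, and an order-preserving map $\omega$ translates interventions. They point out that their examples depend on restricting the micro-level interventions. They also propose fixing two of the three ingredients (micro-level model, $\tau$, macro-level model) and asking what follows for the third. We combine these two remarks:

> For which $\tau$ does there exist *any* micro-level model that makes $\tau$ exact under *all* interventions?

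The closest earlier work concerns the *strong abstractions* of Beckers and Halpern [2]. These demand agreement for each value of the noise, on every intervention that $\tau$ is able to translate. A recent preprint [3] relates the block structure of abstractions to the composition of interventions. It also shows that a surjective affine strong abstraction between acyclic real-valued models cannot aggregate at all: each macro-variable depends on a single micro-variable.

We consider binary micro-variables, but allow an arbitrary $\tau$, arbitrary feedback and confounding, and agreement in distribution only. Aggregation is then possible, and it is governed by the *lopsided sets* that Lawrence [4] introduced to study the orthants met by a convex set. Sections 2 and 3 introduce the models and these sets. In Section 4 we prove that a macro-variable whose odds can exceed two to one must be lopsided. In Section 5 we determine which aggregation rules occur in three settings:

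- **(a)** A rule can realise every macro-level model if and only if its two level sets are lopsided and have *representation maps*, objects used in learning theory to compress samples [5].
- **(b)** An acyclic micro-level model can produce a biased macro-variable if and only if the rule is *sequentially unate*. This condition is strictly stronger than that in (a).
- **(c)** With independent noise, the only aggregates of two or more variables are parities, and they are fair coins whatever is done to the other variables.

We also solve the problem completely for rules that only count their inputs. Section 6 discusses what we leave open.

### 1.1 A MOTIVATING EXAMPLE: VOTES AND LIGHT SWITCHES

Three committee members read the same report $E\in\{0,1\}$ and vote accordingly, so that $X_1=X_2=X_3=E$. Let $Y$ be the majority vote. Bribing one member changes nothing, and neither does bribing two members in opposite directions. Bribing two in the same direction settles the vote. Each intervention therefore either fixes $Y$ or leaves $Y=E$. The one-variable model $Y=E$ is exact, whatever the distribution of $E$.

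Now consider a staircase light with two switches, $Y=X_1\oplus X_2$. We would like it to be on with the same probability $p$ when both switches are free and when either is jammed in either position. To keep the light on, each switch would have to correct the other, and the equations would then have two solutions. Random wiring helps only in part: we will see that $p=2/3$ is attainable and that nothing larger is. Our main theorem shows that the same barrier applies to every rule that is not lopsided, on any number of variables.

## 2 BINARY STRUCTURAL EQUATION MODELS

Following [1], an SEM $\mathcal M_X$ consists of equations $X_k=f_k(X,E_k)$, a distribution for the noise $E$, and a set $\mathcal I_X$ of perfect interventions containing the null-intervention $\varnothing$. Under each intervention in $\mathcal I_X$ the equations must almost surely have a unique solution. Cycles and dependent noise are allowed. We write $i\le i'$ if $i'$ makes all the assignments that $i$ makes.

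**Definition 1 (Exact transformation [1]).** $\mathcal M_Y$ is an *exact $\tau$-transformation* of $\mathcal M_X$ if there is a surjective order-preserving map $\omega:\mathcal I_X\to\mathcal I_Y$ such that $\tau$ pushes $\mathbb P_X^{\mathrm{do}(i)}$ forward to $\mathbb P_Y^{\mathrm{do}(\omega(i))}$ for all $i\in\mathcal I_X$.

We call $\mathcal M_X$ a *full binary SEM* if $X$ takes values in $\{0,1\}^n$ and $\mathcal I_X$ contains all $3^n$ perfect interventions. We identify an intervention with the set of states that agree with it, which is a *face* of the cube. A *$B$-face* is one whose set of free coordinates is $B\subseteq[n]$. The order on interventions is reverse inclusion of faces.

For a map $f:\{0,1\}^n\to\{0,1\}^n$, let
$$A_f(x)=\{k: f_k(x)=x_k\}$$
be the set of equations that hold at $x$. A state $x$ *solves* a $B$-face $F$ if $x\in F$ and $B\subseteq A_f(x)$. We call $f$ a *mechanism* if every face $F$ has exactly one solution, denoted by $\operatorname{sol}_f(F)$.

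Fixing the noise of a full binary SEM almost surely gives a mechanism. Conversely, every random mechanism defines a full binary SEM, with the mechanism itself serving as each $E_k$. Mechanisms are the *unique sink orientations* of Szabó and Welzl [6]. The following properties are known from that theory, and we include proofs in Appendix A.

**Lemma 2.** *Let $f$ be a mechanism and $F$ a $B$-face.*

1. *$f_k(x)$ does not depend on $x_k$.*
2. *The map $x\mapsto A_f(x)\cap B$ is a bijection from $F$ to the subsets of $B$.*
3. *The coordinatewise negation $1-f$ is a mechanism.*
4. *From any $x\in F$ one can reach $\operatorname{sol}_f(F)$ by a sequence of updates $x_k\leftarrow f_k(x)$ with $k\in B$.*

## 3 LOPSIDED RULES

A *rule* is a non-constant function $g:\{0,1\}^n\to\{0,1\}$. A face is *mixed* if $g$ takes both values on it. For $S\subseteq\{0,1\}^n$, let $\Delta(S)$ be the family of those $B$ for which $S$ contains a $B$-face.

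**Definition 3 (Lopsidedness [4]).** A set $S$ with complement $T$ is *lopsided* if, for every $B\subseteq[n]$, either $B\in\Delta(S)$ or $[n]\setminus B\in\Delta(T)$. A rule $g$ is lopsided if $g^{-1}(1)$ is.

The definition is symmetric in $S$ and $T$. The two alternatives exclude each other, since faces with complementary free sets intersect. Monotone rules are lopsided, and so is the multiplexer, in which one input selects which of two others is returned. The parity of two or more variables is not.

Lopsided sets are also called *ample* or *extremal*. We use three known facts.

- **(L1)** The *antipodal map* of a face flips all its free coordinates. A set $S$ is lopsided if and only if there is no face $F$ such that $S\cap F$ is invariant under the antipodal map of $F$ and is neither empty nor all of $F$ ([4, 7]; see also [8, Section 4.4]).
- **(L2)** If $S$ is lopsided and $B$ is maximal in $\Delta(S)$, then $S$ contains exactly one $B$-face ([9]; [5, Corollary 3.3]).
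- **(L3)** If $S$ is lopsided, then $|S|=|\Delta(S)|$. Moreover, the set $S^k\subseteq\{0,1\}^{[n]\setminus\{k\}}$ of positions of the $\{k\}$-faces contained in $S$ is lopsided ([9]; [5, Theorems 3.1 and 3.2]).

## 4 EXACT TRANSFORMATIONS UNDER ALL INTERVENTIONS

We first reduce the problem to a single macro-variable and then prove the main theorem. Sections 4.3 and 4.4 interpret it and show that it depends on $\omega$ preserving order.

### 4.1 REDUCTION TO A SINGLE MACRO-VARIABLE

**Definition 4.** A rule $g$ *supports* $p\in[0,1]$ if some full binary SEM satisfies
$$\mathbb P_X^{\mathrm{do}(F)}\big(g(X)=1\big)=p\qquad\text{for every mixed face }F.$$

Equivalently, the full binary SEM $Y=E$ with $E\sim\mathrm{Bernoulli}(p)$ is an exact $g$-transformation of some full binary SEM. Indeed, if $\omega(F)=\mathrm{do}(Y=b)$, then order preservation forces $g=b$ on all of $F$, so mixed faces must be sent to $\varnothing$. Conversely, we may send mixed faces to $\varnothing$ and each other face to the value that $g$ takes on it.

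We call an SEM over $Y=(Y_1,\dots,Y_m)$ *positive* if each $Y_j$ has a finite range with at least two elements and, under each intervention in $\mathcal I_Y$, every state that agrees with the intervention has positive probability.

**Theorem 5 (Block structure).** *Let a positive SEM $\mathcal M_Y$ be an exact $\tau$-transformation of a full binary SEM. Then each $Y_j$ has exactly two values, say $0$ and $1$, and there are disjoint sets $K_1,\dots,K_m\subseteq[n]$ and rules $g_j$ with*
$$\tau(x)=\big(g_1(x_{K_1}),\dots,g_m(x_{K_m})\big).$$
*For every $\iota\in\mathcal I_Y$ that does not target $Y_j$, the rule $g_j$ supports $\mathbb P_Y^{\mathrm{do}(\iota)}(Y_j=1)$.*

The proof is in Appendix B. Maps of this form are called *constructive* in [2]. Our interest is in the rules $g_j$ themselves.

### 4.2 THE TWO-TO-ONE BARRIER

Unique solvability constrains the interventional distributions through inclusion–exclusion. Kang and Tian [10] use inclusion–exclusion in a similar way for acyclic models. Here we combine it with the bijection of Lemma 2.

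**Lemma 6.** *Suppose that $g$ supports $p$. Let $B$ be inclusion-maximal among the free sets of faces that are not mixed, and let $c_b$ be the number of $B$-faces on which $g\equiv b$. Then*
$$0\le p+(1-p)c_1-pc_0\le 1 .$$

*Proof.* Let $f$ be the random mechanism given by Definition 4. For $C\supseteq B$, let $N(C)$ be the expected number of states $x$ with $g(x)=1$ and $A_f(x)\supseteq C$. The states with $A_f(x)\supseteq C$ are exactly the solutions of the $2^{n-|C|}$ different $C$-faces. If $C\ne B$, all these faces are mixed, so $N(C)=p\,2^{n-|C|}$. For $C=B$ we have
$$N(B)=c_1+p\,(2^{n-|B|}-c_0-c_1).$$
By inclusion–exclusion, the expected number of states with $g(x)=1$ and $A_f(x)=B$ is
$$\sum_{C\supseteq B}(-1)^{|C\setminus B|}N(C)=p\,(2-1)^{n-|B|}+(1-p)c_1-pc_0 .$$
By Lemma 2, exactly one state has $A_f(x)=B$. This expectation therefore lies in $[0,1]$. ∎

**Theorem 7 (Lopsided or nearly fair).** *A rule that supports some $p\in(0,\frac13)\cup(\frac23,1)$ is lopsided. Consequently, in the setting of Theorem 5, for each $j$ either $g_j$ is lopsided or*
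$$\tfrac13\le \mathbb P_Y^{\mathrm{do}(\iota)}(Y_j=1)\le\tfrac23$$
*for every $\iota\in\mathcal I_Y$ that does not target $Y_j$.*

*Proof.* Suppose that $g$ supports $p\in(0,1)$ and is not lopsided. By (L1) there is a mixed face on which $g$ is invariant under the antipodal map. Choose a minimal one. The restriction of $g$ to it still supports $p$, as we see by substituting the fixed coordinates into the equations. We may thus assume that this face is the whole cube. By minimality and (L1), both level sets of $g$ are lopsided within every proper face.

Take $B,c_0,c_1$ as in Lemma 6. Since $g$ is not constant, there is some $k\notin B$. Consider the two halves $\{x_k=0\}$ and $\{x_k=1\}$. By (L2) and the maximality of $B$, each half contains at most one $B$-face on which $g\equiv b$. The antipodal map exchanges the halves and preserves $g$. Hence $c_0,c_1\in\{0,2\}$, and they are not both zero. This leaves three cases:

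| $(c_1,c_0)$ | $(2,0)$ | $(0,2)$ | $(2,2)$ |
|---|---|---|---|
| $p+(1-p)c_1-pc_0$ | $2-p$ | $-p$ | $2-3p$ |

The first two values lie outside $[0,1]$, contradicting Lemma 6. The third lies in $[0,1]$ only if $\frac13\le p\le\frac23$.

The second statement follows from Theorem 5, since positivity excludes the probabilities $0$ and $1$. ∎

The constants cannot be improved: by Theorem 15 below, $x_1\oplus x_2$ supports every $p\in[\frac13,\frac23]$.

### 4.3 CAUSAL INTERPRETATION OF LOPSIDEDNESS

Divide the micro-variables between two experimenters, one of whom wants $Y=1$ and the other $Y=0$. Lopsidedness says that, *however the variables are divided, one of the two has an intervention that succeeds whatever the other does*. This is a property of the aggregation rule alone. By Theorem 7, a rule without it cannot define an exact macro-variable that is rare or common, whatever system it is applied to. Some manipulation will be ambiguous in the sense of Spirtes and Scheines [11].

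Lopsidedness also makes a macro-variable robust. Let $\operatorname{Inf}_k(g)$ be the fraction of edges in direction $k$ that are mixed, and let $S=g^{-1}(1)$. The number of these mixed edges is $|S|-2|S^k|$, which by (L3) equals
$$|\Delta(S)|-2\,|\{B\in\Delta(S):k\in B\}| .$$
This is the corresponding number for the downward-closed family $\Delta(S)$, viewed as a subset of the cube. So $g$ has the same influences as a monotone function, and the standard bound for monotone functions [12, Section 2.3] gives $\sum_k\operatorname{Inf}_k(g)\le\sqrt n$. At a uniformly random micro-state, on average at most $\sqrt n$ of the micro-variables are pivotal.

### 4.4 WHAT IS LOST IF ORDER IS NOT PRESERVED?

Matching the distributions alone does not give Theorem 7.

**Example 8.** Let $g(x)=x_1\oplus x_2$, and consider the equations $X_2=0$ and $X_1=X_2\oplus E$, where $E\sim\mathrm{Bernoulli}(p)$ and $p$ is arbitrary. Define
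$$\omega:\begin{cases}\varnothing,\ \mathrm{do}(X_2=c)&\mapsto\ \varnothing\\ \mathrm{do}(X_1=a)&\mapsto\ \mathrm{do}(Y=a)\\ \mathrm{do}(X_1=a,X_2=c)&\mapsto\ \mathrm{do}(Y=a\oplus c).\end{cases}$$
This map is surjective and preserves $\varnothing$, and all distributions match those of the model $Y=E$. However, $\mathrm{do}(X_1=0)\le\mathrm{do}(X_1=0,X_2=1)$, while their images are incomparable.

## 5 WHICH RULES OCCUR?

We now turn to conditions that are both necessary and sufficient. The theorems of this section are proved in Appendices C–F.

### 5.1 RULES THAT REALISE EVERY MACRO-LEVEL MODEL

We say that a mechanism *steers* $g$ if the solution of every mixed edge has $g=1$. In words, each variable chooses the outcome $1$ whenever it is pivotal. A rule is *steerable* if some mechanism steers it. The difficulty is to choose the behaviour of non-pivotal variables so that all solutions remain unique.

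A *representation map* of a lopsided set $S$ is a bijection $r:S\to\Delta(S)$ such that any distinct $x,x'\in S$ differ on some coordinate in $r(x)\cup r(x')$. These maps go back to Kuzmin and Warmuth [13] and yield optimal unlabelled sample compression schemes. Chalopin et al. [5] related them to unique sink orientations, and we use their result below.

**Theorem 9 (Universal rules).** *For a rule $g$ on $n$ variables the following are equivalent:*

1. *$g$ supports every $p\in[0,1]$;*
2. *$g$ supports some $p$ with $\min(p,1-p)<1/(n2^{n-1})$;*
3. *$g$ is steerable;*
4. *$g$ is lopsided, and both $g^{-1}(0)$ and $g^{-1}(1)$ have representation maps.*

Such rules place no restriction on the macro-level model.

**Theorem 10 (From macro- to micro-level).** *Let $\tau=(g_1,\dots,g_m)$ consist of steerable rules on disjoint blocks. Then every full binary SEM over $m$ variables is an exact $\tau$-transformation of a full binary SEM. The two models can be given the same noise, and then agree for almost every value of it.*

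Representation maps exist for maximum classes, whose complements are again maximum [5], and for lopsided sets containing no face of dimension four [14]. When both level sets are of these kinds, the converse of Theorem 7 therefore holds. Chalopin et al. asked whether every lopsided set has a representation map. None of our results depends on the answer, and we do not claim that every lopsided rule is steerable.

### 5.2 ACYCLIC MICRO-LEVEL MODELS

A function is *unate* in $x_k$ if it is everywhere non-decreasing or everywhere non-increasing in $x_k$.

**Definition 11.** A rule is *sequentially unate* if its variables can be ordered so that, for every $k$, each restriction obtained by fixing $x_1,\dots,x_{k-1}$ is unate in $x_k$.

The direction may depend on the earlier values. For instance, the multiplexer is sequentially unate with the selector placed last.

**Theorem 12 (Acyclic micro-level).** *Let $p\neq\frac12$. A rule supports $p$ by means of an acyclic SEM if and only if it is sequentially unate. Such rules are steerable. If all the $g_j$ in Theorem 10 are sequentially unate and the macro-level model is acyclic, then the micro-level model can be chosen acyclic.*

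This also identifies the blockwise maps that occur in strong abstractions [2] between acyclic binary models. Such a map translates every intervention, so fixing the noise and the other blocks shows that each rule supports $0$ or $1$. The rules are therefore sequentially unate, and Theorems 10 and 12 give the converse.

Feedback strictly enlarges the class of possible macro-variables.

**Example 13 (A rule that needs feedback).** Index five variables by $\mathbb Z_5$. Let $g(x)=1$ if the positions of the ones in $x$ form an arc with at most three elements, the empty arc included. Write $S=g^{-1}(1)$ and $T=g^{-1}(0)$. Then $T$ consists of the states whose zeros form an arc with at most three elements in the cyclic order $0,2,4,1,3$. Thus $T$ is the image of $S$ under a symmetry of the cube.

Let $r$ send an arc to its set of endpoints. This is a bijection from $S$ to the subsets of size at most two. Deleting endpoints from an arc leaves an arc, so all these subsets lie in $\Delta(S)$, and by symmetry also in $\Delta(T)$. Hence $g$ is lopsided, and $\Delta(S)$ contains no larger set. If two arcs in $S$ agree on the endpoints of both, then each contains the other. So $r$ is a representation map. By symmetry $T$ has one too, and $g$ supports every $p$ by Theorem 9.

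On the other hand, adding $k$ to $\{k+2\}$ lowers $g$, while adding $k$ to $\{k-1,k+1\}$ raises it. The rule is unate in no variable, so by Theorem 12 no acyclic model works for $p\ne\frac12$.

Rubenstein et al. obtain cyclic models as exact transformations of acyclic ones. Example 13 goes the other way: under this rule, a single biased coin can arise only from a model with feedback.

### 5.3 INDEPENDENT NOISE

The committee of Section 1.1 relies on a common cause. Without one, almost no aggregation is possible, even in cyclic models.

**Theorem 14 (Independent noise).** *In the setting of Theorem 5, suppose that $E_1,\dots,E_n$ are independent. Then each $g_j$ is the parity of its block or the negation of that parity. If $|K_j|\ge2$, then $Y_j$ is a fair coin under every intervention that does not target it.*

Parities do occur, as independent fair bits show. However, a macro-variable that aggregates several bits and responds to interventions on another macro-variable requires confounding at the micro-level.

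### 5.4 RULES THAT COUNT

A rule is *symmetric* if it depends only on $x_1+\dots+x_n$. For these rules we can determine all supported values.

**Theorem 15 (Symmetric rules).** *A symmetric rule on $n$ variables supports $p$ if and only if, up to negation, it is a threshold rule $\mathbf 1[x_1+\dots+x_n\ge t]$, or it is the parity and*
$$\left|p-\tfrac12\right|\le\frac1{2(2^n-1)} .$$

## 6 DISCUSSION AND FUTURE WORK

Exact transformations have been criticised as too permissive, because the noise distribution and the set of interventions can hide differences between models [2]. For binary models, our results show that restoring all interventions already forces a rigid structure on $\tau$, even when the equations and the noise may be chosen freely.

Our description is incomplete in one respect. For a general rule and a given $p$, we have a necessary condition (Theorem 7) and a sufficient one (Theorem 9), but no single combinatorial criterion. In particular, we have not classified the rules that support $p=\frac12$. Nor do we know whether parities are the only rules that support some $p\ne\frac12$ without being lopsided.

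Theorem 7 has a local version for approximate transformations. Suppose that $p<\frac13$ and that the probabilities in Definition 4 are only within $\varepsilon$ of $p$. On a face of dimension $d$, the sum in Lemma 6 involves at most $3^d$ faces. The same proof then shows that $g$ is lopsided on that face whenever $3^d\varepsilon<\min(p,1-3p)$. It would be useful to know whether the exponential dependence on $d$ is necessary.

Finally, the bijection in Lemma 2 is specific to binary variables. Ample sets have recently been studied in general Cartesian products [15], which may help in treating larger ranges.

## REFERENCES

[1] P. K. Rubenstein, S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup and B. Schölkopf. Causal consistency of structural equation models. *UAI*, 2017.

[2] S. Beckers and J. Y. Halpern. Abstracting causal models. *AAAI*, 2019.

[3] Characterizing constructive causal abstraction via intervention composition. arXiv:2612.29649.

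[4] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.* 104, 1983.

[5] J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *J. Comput. System Sci.* 127, 2022. Numbering follows the preprint arXiv:1812.02099.

[6] T. Szabó and E. Welzl. Unique sink orientations of cubes. *FOCS*, 2001.

[7] B. Bollobás and A. J. Radcliffe. Defect Sauer results. *J. Combin. Theory Ser. A* 72, 1995.

[8] L. Kozma and S. Moran. Shattering, graph orientations, and connectivity. arXiv:1211.1319.

[9] H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Combinatorics of lopsided sets. *European J. Combin.* 27, 2006.

[10] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. *UAI*, 2006.

[11] P. Spirtes and R. Scheines. Causal inference of ambiguous manipulations. *Philosophy of Science* 71, 2004.

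[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *JMLR* 8, 2007.

[14] Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3. arXiv:2612.41877.

[15] V. Chepoi and M. Maat. Ample sets in Cartesian products. arXiv:2607.04014.

# Appendix

## A PROOF FOR SECTION 2: MECHANISMS

*Proof of Lemma 2.* (1) Exactly one endpoint of an edge in direction $k$ satisfies $f_k(x)=x_k$. Hence $f_k$ has the same value at both endpoints.

(2) For $C\subseteq B$, the number of $x\in F$ with $A_f(x)\supseteq C$ is the number of $C$-faces in $F$, namely $2^{|B|-|C|}$. By inclusion–exclusion, each subset of $B$ occurs exactly once as $A_f(x)\cap B$.

(3) A state $x\in F$ solves $F$ for $1-f$ if and only if $A_f(x)\cap B=\emptyset$. By (2) there is exactly one such state.

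(4) We use induction on $|B|$, the case $B=\emptyset$ being trivial. Split $F$ into two halves along some $k\in B$, and move to the solution of the half containing $x$. If equation $k$ holds there, we are done. Otherwise, update $x_k$ and move to the solution of the other half. This state is $\operatorname{sol}_f(F)$, because $\operatorname{sol}_f(F)$ solves one of the two halves. ∎

## B PROOF FOR SECTION 4.1: BLOCK STRUCTURE

*Proof of Theorem 5.* We identify macro-level interventions, too, with the sets of states that agree with them. By positivity, this set is the support of the corresponding distribution.

*Step 1: $\tau(F)=\omega(F)$ for every face $F$.* For a single state $x$, the macro-level distribution is the point mass at $\tau(x)$, so $\omega(\{x\})=\{\tau(x)\}$. If $x\in F$, order preservation gives $\tau(x)\in\omega(F)$. Conversely, $\omega(F)$ is the support of the image of a distribution on $F$, so it lies in $\tau(F)$. Since $\omega$ attains $\varnothing$, the map $\tau$ is onto.

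*Step 2: the $Y_j$ are binary.* As $\tau_j$ is not constant, it changes along some edge $e$. Then $\omega(e)=\tau(e)$ has two elements and leaves $Y_j$ free, so $Y_j$ has two values. Thus $\tau$ maps faces onto faces of $\{0,1\}^m$. In particular, at most one macro-variable changes along any edge.

*Step 3: the blocks are disjoint.* Suppose that two edges $e,e'$ in the same direction $k$ change different macro-variables. Choose such a pair at minimal distance, and let $F$ be the smallest face containing both. Any other edge $e''$ of $F$ in direction $k$ is closer to each of $e$ and $e'$ than they are to each other. By minimality, $\tau$ is constant on $e''$.

We claim that $\tau(e'')\subseteq\tau(e)$, and use induction on the distance from $e$ to $e''$. Let $G$ be the smallest face containing $e$ and $e''$. Its other edges in direction $k$ are closer to $e$, so $\tau(G)=\tau(e)\cup\tau(e'')$. This set has two or three elements. Being a face, it has two, which proves the claim.

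It follows that $\tau(F)=\tau(e)\cup\tau(e')$. A union of two edges in different directions has three or four elements, so it could only be a face by being a square. But two such edges of a square share a vertex and cover only three states. This is a contradiction.

Hence the sets $K_j$ of directions in which $\tau_j$ changes are disjoint, and $\tau_j(x)=g_j(x_{K_j})$ for a rule $g_j$.

*Step 4: the supported values.* Let $\iota$ leave $Y_j$ free, and put $p=\mathbb P_Y^{\mathrm{do}(\iota)}(Y_j=1)$. Choose a face $H_0\times R$ that $\omega$ maps to $\iota$, where $H_0$ is its part in the coordinates $K_j$. For every mixed face $H$ of $g_j$ we have $\tau(H\times R)=\tau(H_0\times R)$, and so $\omega(H\times R)=\iota$. Thus $g_j(X_{K_j})=1$ has probability $p$ under $H\times R$.

Given the random mechanism $f$ of $\mathcal M_X$, define
$$f'_k(z)=f_k\big(\operatorname{sol}_f(\{z\}\times R)\big),\qquad k\in K_j,\ z\in\{0,1\}^{K_j}.$$
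For any face $H$, a state $(z,w)$ solves $H\times R$ for $f$ if and only if $(z,w)=\operatorname{sol}_f(\{z\}\times R)$ and $z$ solves $H$ for $f'$. Hence $f'$ is a mechanism, and $\operatorname{sol}_{f'}(H)$ is the $K_j$-part of $\operatorname{sol}_f(H\times R)$. So $g_j$ supports $p$. ∎

## C PROOFS FOR SECTION 5.1: UNIVERSAL RULES

Throughout, $S=g^{-1}(1)$ and $T=g^{-1}(0)$.

**Lemma 16.** *Let $f$ steer $g$, and put $f^1=f$ and $f^0=1-f$. If $g$ takes the value $b$ somewhere on a face $F$, then $g(\operatorname{sol}_{f^b}(F))=b$.*

*Proof.* Negating $f$ moves the solution of each edge to its other endpoint. So under $f^b$, the solution of each mixed edge has $g=b$. An update moves the state to the solution of an edge, and therefore never leaves $g^{-1}(b)$. Now apply Lemma 2(4), starting from a state of $F$ with $g=b$. ∎

*Proof of Theorem 9.* (1)⇒(2) is trivial.

(2)⇒(3). There are at most $n2^{n-1}$ mixed edges, and each has its solution in $S$ with probability $p$. By the union bound, some mechanism $f$ has all these solutions in $T$ (if $p$ is small) or all of them in $S$ (if $1-p$ is small). Then $1-f$ or $f$ steers $g$.

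(3)⇒(1). Use the random mechanism $f^E$ with $E\sim\mathrm{Bernoulli}(p)$, and apply Lemma 16.

(3)⇒(4). By (1) and Theorem 7, $g$ is lopsided. Let $f$ steer $g$, and for $x\in S$ put $r(x)=[n]\setminus A_f(x)$. This map is injective by Lemma 2(2). The state $x$ solves the $r(x)$-face through $x$ for $f^0$. Since $g(x)=1$, Lemma 16 shows that this face does not meet $T$, so $r(x)\in\Delta(S)$. By (L3), $r$ is a bijection onto $\Delta(S)$. If $x$ and $x'$ agree on $r(x)\cup r(x')$, then both solve, for $f$, the face that fixes these coordinates, and so $x=x'$. The same argument with $f^0$ and $f^1$ exchanged applies to $T$.

(4)⇒(3). We use the following result [5, Theorem 6.4]. If $r$ is a representation map of a lopsided set $T$, then the edges within $T$ can be oriented so that $r(x)$ is the set of directions leaving $x$, every face contained in $T$ has a unique sink, and the $r(x)$-face through $x$ lies in $T$.

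Let $r_S$ and $r_T$ be representation maps, and define $f$ by
$$A_f(x)=\begin{cases}[n]\setminus r_S(x)&\text{if }x\in S,\\ r_T(x)&\text{if }x\in T.\end{cases}$$
We first show that a $B$-face $F$ has at most one solution. If some $x\in T$ solves $F$, then $B\subseteq r_T(x)$, so $F\subseteq T$. On $F$ the map $r_T$ defines a unique sink orientation, and by Lemma 2(2) only one state of $F$ has $B\subseteq r_T(x)$. Otherwise all solutions lie in $S$. Two such solutions $x,x'$ agree outside $B$, hence on $r_S(x)\cup r_S(x')$, and so they coincide.

By Definition 3, $A_f$ is a bijection from the cube to the subsets of $[n]$. Exactly $2^{n-|B|}$ states therefore satisfy $A_f(x)\supseteq B$, which is the number of $B$-faces. So each $B$-face has exactly one solution, and $f$ is a mechanism. A face solved by a state of $T$ lies in $T$, so $f$ steers $g$. ∎

*Proof of Theorem 10.* Let $h$ be the random mechanism of the macro-level model. Let $f^{j,0}$ and $f^{j,1}$ be the mechanisms of Lemma 16 for $g_j$. Define the micro-level equations by
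$$X_k=f^{\,j,\;h_j(\tau(X))}_k(X_{K_j}),\qquad k\in K_j .$$
For a face $F=\prod_jF_j$, put $\omega(F)=\tau(F)=\prod_j g_j(F_j)$. This map is order-preserving and surjective.

Fix $h$, and let $y=\operatorname{sol}_h(\omega(F))$. A state $x$ solves $F$ if and only if, for each $j$, the block $x_{K_j}$ is the solution of $F_j$ for $f^{j,h_j(\tau(x))}$. In that case Lemma 16 gives $\tau_j(x)=h_j(\tau(x))$ whenever $F_j$ is mixed. Hence $\tau(x)=y$, and so
$$x_{K_j}=\operatorname{sol}_{f^{j,h_j(y)}}(F_j)\qquad\text{for all }j.$$
Conversely, the state defined by this formula has $\tau(x)=y$ by Lemma 16, and therefore solves $F$. The solution is thus unique, and $\tau$ maps it to $y$. ∎

## D PROOF FOR SECTION 5.2: ACYCLIC MICRO-LEVEL MODELS

*Proof of Theorem 12.* Suppose that $g$ supports $p$ by means of an acyclic SEM, and number the variables in a causal order. Fix values $u$ for $x_1,\dots,x_{k-1}$, and let $\theta=\mathbb P(f_k(u,E_k)=1)$. Consider the edges in direction $k$ whose first $k-1$ coordinates are $u$. If $g$ increases along one of them, then $\theta=p$. If $g$ decreases along one of them, then $1-\theta=p$. Since $p\ne\frac12$, these cannot both happen. So $g$ is sequentially unate.

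Conversely, let $g$ be sequentially unate. Put $f_k(x)=1$ if the restriction of $g$ determined by $x_1,\dots,x_{k-1}$ is non-decreasing in $x_k$, and $f_k(x)=0$ otherwise. These equations are acyclic, so $f$ is a mechanism, and it steers $g$. The random mechanism $f^E$ of Appendix C is acyclic in the same order and realises any $p$.

If these mechanisms are used in Theorem 10, each micro-variable depends only on earlier variables of its own block and on the blocks of its macro-level parents. The micro-level model is therefore acyclic whenever the macro-level model is. ∎

## E PROOF FOR SECTION 5.3: INDEPENDENT NOISE

*Proof of Theorem 14.* Let $q_k(x)=\mathbb P(f_k(x,E_k)=x_k)$. By unique solvability and independence, for every $B$-face $F$ and $x\in F$,
$$\mathbb P_X^{\mathrm{do}(F)}(x)=\prod_{k\in B}q_k(x).\tag{E.1}$$
Fix all coordinates outside $K_j$. As in Step 4 of Appendix B, all mixed faces of $g_j$ then give $g_j=1$ the same probability $p$. Positivity gives $0<p<1$.

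Suppose that $g_j$ takes a value $b$ at exactly one vertex $x$ of some square. The square and its two edges at $x$ are mixed, so $x$ solves each of the three with the same probability $q\in\{p,1-p\}$. Then (E.1) gives $q^2=q$, which is impossible. Every square thus contains an even number of ones. It follows that parallel edges are either all mixed or all not mixed. Since $g_j$ depends on every coordinate in $K_j$, it is the parity or its negation.

Now let $|K_j|\ge2$. A square has two vertices with $g_j=1$, and by (E.1) each solves it with probability $p^2$. So $2p^2=p$, that is, $p=\frac12$. The outside coordinates were arbitrary, so $q_k\equiv\frac12$ for all $k\in K_j$.

Any $\iota$ that does not target $Y_j$ is the image of a face $F=\{0,1\}^{K_j}\times R$. By (E.1),
$$\mathbb P_X^{\mathrm{do}(F)}(z,w)=2^{-|K_j|}\;\mathbb P_X^{\mathrm{do}(\{z\}\times R)}(z,w).$$
Summing over $w$ shows that $X_{K_j}$ is uniform, and so $Y_j$ is fair. ∎

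## F PROOF FOR SECTION 5.4: RULES THAT COUNT

*Proof of Theorem 15.* Negating a rule replaces $p$ by $1-p$, and negating its inputs does not change the supported values. Threshold rules are sequentially unate, so they support every $p$ by Theorems 12 and 9.

*Parity, necessity.* Every edge is mixed, so Lemma 6 applies with $B=\emptyset$ and $c_0=c_1=2^{n-1}$. It gives
$$0\le\tfrac12+(2^n-1)\left(\tfrac12-p\right)\le1,$$
which is the stated bound.

*Parity, sufficiency.* Draw a non-empty set $L\subseteq[n]$ uniformly, and let $l=\min L$. Draw $U\in\{0,1\}^n$ uniformly subject to $\bigoplus_{k\in L}U_k=|L|\bmod 2$. Given $L$, the sum of the $U_k$ over any non-empty index set other than $L$ is a fair bit. Use the equations
$$X_k=U_k\quad(k\ne l),\qquad X_l=U_l\oplus\bigoplus_{k\notin L}X_k .$$
For each value of the noise these are acyclic, so they define a random mechanism. On a $B$-face with $B\neq\emptyset$ there are three cases.

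- If $L\subseteq B$, the parity of $X$ is $|L|\bmod2$.
- If $l\in B$ but $L\not\subseteq B$, it is a constant plus $\bigoplus_{k\in L\cap B}U_k$, which is fair.
- If $l\notin B$, it is a constant plus $\bigoplus_{k\in B}U_k$, which is fair.

Among the non-empty subsets of $B$, the odd ones outnumber the even ones by exactly one. So the parity equals $1$ with probability $\frac12+\frac1{2(2^n-1)}$ on every mixed face. Imposing the opposite constraint on $U$ gives the lower endpoint, and mixtures of the two models give all values in between.

*Other symmetric rules.* Write $g(x)=v_{x_1+\dots+x_n}$, and suppose that the word $v_0\cdots v_n$ is neither monotone nor alternating. It has at least three runs, and some run has length at least two. If an interior run is that long, the word contains $10^s1$ with $s\ge2$, up to negation. Otherwise it contains $0100$, up to negation and reversal.

Contiguous subwords correspond to restrictions of $g$ to faces. It therefore suffices to show that these two kinds of rule support no $p$. By Theorem 9 we may assume that $0<p<1$.

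We use the following observation. If $x$ is the only state with $g=1$ in a square with directions $k$ and $l$, then the events $k\in A_f(x)$ and $l\in A_f(x)$ coincide almost surely. Indeed, both events and their intersection have probability $p$.

For $10^s1$, the observation applies to every square through the all-zero or the all-one state. Each of these two states therefore solves the whole cube with probability $p$. This gives $2p=p$, a contradiction.

For $0100$, the states with $g=1$ are the unit vectors $e_1,e_2,e_3$. Let $w_k$ be the probability that $e_k$ solves the cube. Apply the observation to the square $\{x_k=1\}$. It shows that, for $l\ne k$, the state $e_k$ almost surely solves $\{x_l=0\}$ if and only if it solves the cube. Hence
$$w_1+w_2=w_1+w_3=w_2+w_3=p=w_1+w_2+w_3 ,$$
which forces $p=0$, again a contradiction. ∎
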